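# Semi-Supervised Regression Along the Contours of the Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging labels over a level set of the covariate density is a simple way to use unlabeled data. We ask what can be gained from all the level sets together, when the regression function changes only across the contours of the density. Let $n$ of $N$ points in $D$ dimensions be labeled. For a twice differentiable regression function with a Lipschitz link to a density having boundedly many extrema, we show that the minimax risk is $n^{-4/5}+N^{-4/(4+D)}$, up to a logarithmic factor in the second term. The density needs no smoothness beyond continuity, and it cannot be estimated uniformly over the model. We also find the exact dependence of the rate on the number of extrema when the density is known. The results extend to every integer order of smoothness and to Hölder links.

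## 1 Introduction

Let $X_1,\ldots,X_N\in\mathbb R^D$ be drawn from a density $p$, and let responses be observed for the first $n$ of them. We wish to estimate $m(x)=\mathbb E(Y\mid X=x)$. Lafferty and Wasserman (2007) proposed several ways of tying the shape of $m$ to that of $p$. Their assumptions on second derivatives determine $m$ from $p$ up to finitely many parameters. Their level set estimator averages the labels over each component of $\{p>\lambda\}$, for a single $\lambda$, and is accurate when $m$ is almost constant on those components.

The unlabeled data carry information about every level. Averaging over the components of thin bands $\{\lambda\le p\le\lambda'\}$, at all levels, has small bias under the following condition.

> **Contour Assumption (C):** Two points joined by a path along which $p$ hardly changes have almost the same value of $m$.

Under C, the regression function may depend on the density through a different unknown function around each mode. The model is infinite dimensional even when $p$ is known. We determine its minimax rate. For two derivatives and the Lipschitz form of C, the results are as follows.

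1. If $p$ is known and has at most $K$ modes and antimodes, the minimax risk has order
$$\min\big\{(K^{1-1/D}/n)^{4/5},\ n^{-4/(4+D)}\big\}.$$
The factor $K^{1-1/D}$ is the length of a traveling salesman tour through the extrema.

2. If $p$ is unknown and $K$ is fixed, the minimax risk is $n^{-4/5}+N^{-4/(4+D)}$, up to a logarithmic factor in the second term. Supervised methods cannot improve on $n^{-4/(4+D)}$. Up to logarithms, labeling $N^{5/(4+D)}$ of the $N$ points is as good as labeling all of them, and no fewer will do.

3. The second result needs no modulus of continuity for $p$. The unlabeled data are used at the rate set by the smoothness of $m$, however rough the density is.

Earlier analyses of the cluster assumption use unlabeled data to find a partition (Rigollet, 2007; Singh et al., 2008), and regression within a cluster remains $D$-dimensional. The gains shown by Azizyan et al. (2013), Niyogi (2013) and Moscovich et al. (2017) come from distributions on or near low dimensional sets. Our densities are bounded above and below on a cube.

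The closest models are compositions $m=g\circ f$, studied in the supervised case by Juditsky et al. (2009) and Schmidt-Hieber (2020). Su et al. (2026) obtain minimax bounds with a labeled and an unlabeled term when $f$ is the conditional mean of a pseudo-label. These papers assume a single link $g$ and a smooth index $f$. We assume neither, and we know of no earlier minimax analysis under C.

## 2 Preliminaries

Let $\Omega=[0,1]^D$ with $D\ge2$, and let $2\le n\le N$. The $X_i$ are independent with density $p$ on $\Omega$. For $i\le n$ we observe $Y_i=m(X_i)+\epsilon_i$, with independent $N(0,\sigma^2)$ errors. Fix an integer $s\ge1$ and constants $0<b<1<B$, $L>0$ and $0<\beta\le1$.

Write $\operatorname{osc}_A f=\sup_Af-\inf_Af$. A *continuum* is a compact connected set. A *contour* of $f$ is a connected component of a set $\{f=\lambda\}$. We say that $p$ has *at most $K$ extrema* if some set $E_p$ of at most $K$ points meets every component of every set $\{p\ge\lambda\}$ and $\{p\le\lambda\}$. Thus a plateau counts only once. We fix one such $E_p$ for each $p$.

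For $K\ge2$, let $\mathcal P_K$ consist of the pairs $(m,p)$ with the following properties.

- The function $m$ is $C^s$, and its partial derivatives of orders $0,\ldots,s$ are bounded by $B$.
- The density $p$ is continuous, satisfies $b\le p\le B$, and has at most $K$ extrema.
- For all $x,y$ and every path $\gamma$ in $\Omega$ from $x$ to $y$,
$$|m(x)-m(y)|\le L\,(\operatorname{osc}_\gamma p)^\beta. \tag{1}$$

Condition (1) is our precise form of C. It says that $m$ is Hölder in the Reeb graph metric of $p$ (Bauer et al., 2014). The minimax risk is
$$R_{n,N}=\inf_{\widehat m}\sup_{(m,p)\in\mathcal P_K}\mathbb E\int_\Omega(\widehat m-m)^2.$$
The supervised risk is $R_{n,n}$. We write $R_{n,\infty}$ when $\widehat m$ may depend on $p$.

Constants $c,C$ depend only on $D,s,b,B,L,\beta,\sigma$ and may change between occurrences. Since $K\ge2$, a factor $K^C$ absorbs such constants. Put $a=\min(1-b,B-1)$.

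We use two standard tools. First, let $\widehat m$ be the least squares estimator over a fixed finite set $\mathcal N$ of functions bounded by $B$. Then
$$\mathbb E\int(\widehat m-m)^2\le C\min_{f\in\mathcal N}\int(f-m)^2+\frac{C\log(2|\mathcal N|)}n. \tag{2}$$
Indeed, $(Y-f(X))^2-(Y-m(X))^2$ has mean $v_f=\int(f-m)^2p$ and satisfies Bernstein's condition with variance factor $Cv_f$ and scale $C$. With probability at least $1-2|\mathcal N|e^{-t}$, its sample mean is within $v_f/2+Ct/n$ of $v_f$ for every $f$. Integrating over $t$ gives (2).

Second, we use Assouad's lemma (Tsybakov, 2009, Section 2.7). Suppose that the model contains pairs indexed by $\theta\in\{0,1\}^J$, with $m_\theta=m_0+\sum_j\theta_jf_j$ and disjointly supported $f_j$. If changing one coordinate of $\theta$ changes the law of the data by at most $C$ in Kullback–Leibler divergence, then the minimax risk is at least $c\sum_j\int f_j^2$.

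## 3 The Contour Assumption

For continuous $f$ on $\Omega$, let $T_f$ be the quotient space whose points are the contours of $f$, and let $\pi_f:\Omega\to T_f$ be the quotient map. A classical theorem, going back to Kronrod (1950), says that $T_f$ is a dendrite. In any dimension it follows from the monotone–light factorization (Whyburn, 1942), because a locally connected unicoherent continuum of dimension at most one is a dendrite (Kuratowski, 1968, §57). We use three consequences:

- Any two points $z,z'$ of $T_f$ are the ends of a unique arc $[z,z']$.
- Every connected subset of $T_f$ that contains $z$ and $z'$ contains this arc.
- The preimage of an arc under $\pi_f$ is a continuum.

We regard $f$ as a function on $T_f$. By the third property, it is not constant on any nontrivial arc.

**Lemma 1.** *Let $(m,p)\in\mathcal P_K$.*

*(a) The function $m$ is constant on every contour of $p$, so it too is a function on $T_p$.*

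*(b) Every connected set containing $E_p$ meets every contour of $p$.*

*(c) The space $T_p$ is a finite tree with at most $K$ leaves, $2K$ vertices and $2K$ edges. On each edge $e$ the density is strictly monotone. On $\pi_p^{-1}(e)$ we have $m=g_e\circ p$, where $g_e:\mathbb R\to\mathbb R$ satisfies $|g_e(t)-g_e(t')|\le L|t-t'|^\beta$.*

If $p$ is constant, the single point of $T_p$ is counted as an edge.

*Proof.* Two points of a continuum can be joined by a path in any neighborhood of it. Hence (1) holds with any continuum containing $x$ and $y$ in place of $\gamma$. This gives (a).

Let $z=\pi_p(x)$. The component of $\{p\ge p(x)\}$ containing $x$ meets $E_p$. So there is $z_+\in\pi_p(E_p)$ with $p\ge p(z)$ on $[z,z_+]$. Likewise there is $z_-\in\pi_p(E_p)$ with $p\le p(z)$ on $[z,z_-]$. The intersection of these arcs is an arc on which $p$ is constant, so it is $\{z\}$. Therefore $z\in[z_-,z_+]$, which proves (b).

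It follows that $T_p$ is the finite tree spanned by $\pi_p(E_p)$. Take these points and the branch points as vertices; the counts in (c) follow. If $z$ is interior to an edge, the two arcs above cover the two sides of $z$ in that edge. So $p\ge p(z)$ on one side and $p\le p(z)$ on the other. If $p$ took the same value at two points of the edge, any point between them with a different value would violate this. Thus $p$ is strictly monotone on the edge.

Finally, apply (1) to the preimage of a subarc of $e$. This gives $g_e$ on the interval $p(e)$, and we extend it by constants. $\square$

## 4 Averaging over Contours with a Known Density

Lemma 1(b) suggests a method. Draw a polygon through the extrema, slide each labeled point along its contour until it reaches the polygon, and smooth in the one remaining variable. The restriction of $m$ to a straight segment is $C^s$, however irregular $p$ and the links $g_e$ may be. Padilla et al. (2018) use a similar reduction to a chain for denoising on graphs.

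We record the idea in a form that also serves when the extrema are unknown. The counting argument is that of Kolmogorov and Tikhomirov (1959).

**Lemma 2.** *For every integer $k\ge1$, the model $\mathcal P_K$ can be partitioned into at most $\exp(CK^{1-1/D}k)$ groups with the following property. If $(m,p)$ and $(m',p')$ are in the same group, there is a continuum $S\supset E_p\cup E_{p'}$ on which $|m-m'|\le Ck^{-s}$.*

*Proof.* Any $K$ points of $\Omega$ lie on a polygon of length at most $CK^{1-1/D}$ (Few, 1955), which we may start at the origin. Divide $\Omega$ into closed cubes of side $1/k$. Cutting the polygon into pieces of length $1/k$ shows that $E_p$ is covered by a walk of $J\le CK^{1-1/D}k$ successively adjacent cubes, starting at the corner. There are at most $C^J$ such walks.

At each center $x_i$ along the walk, record the integers $\lfloor k^{s-|\alpha|}\partial^\alpha m(x_i)\rfloor$ for $|\alpha|<s$. There are at most $(Ck)^C$ possibilities at the first center. By Taylor's theorem, there are at most $C$ at each later center, given the preceding record.

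Group the pairs by walk and record, and let $S$ be the union of the cubes in the walk. Taylor's theorem gives the bound on $S$. $\square$

**Theorem 1.** *Uniformly in $n$ and $K$,*
$$R_{n,\infty}\asymp\min\left\{\left(\frac{K^{1-1/D}}n\right)^{2s/(2s+1)},\ n^{-2s/(2s+D)}\right\}. \tag{3}$$
*The lower bound also holds for $R_{n,N}$, for every $N$.*

*Proof.* Take one pair with the given density $p$ from each group that contains one. By Lemma 1(a,b), their regression functions approximate every possible $m$ within $Ck^{-s}$ on all of $\Omega$. By (2), the risk is at most $C(k^{-2s}+K^{1-1/D}k/n)$. Optimizing $k$ gives the first bound. A walk through all $k^D$ cubes gives instead $C(k^{-2s}+k^D/n)$. This yields the second bound without using $p$.

For the lower bound, let $k=\lfloor\min\{K-1,n^{D/(2s+D)}\}^{1/D}\rfloor$ and $r=1/(3k)$. Let $x_i$ be the centers of the $k^D$ grid cubes, and set
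$$p(x)=p_0+a\sum_i\big(1-|x-x_i|/r\big)_+,$$
where $p_0\in[1-a,1]$ normalizes the density. The centers and one point of the background form a set $E_p$.

In each ball, divide the region $r/2\le|x-x_i|\le r$ into $l$ shells of width $\tau=r/(2l)$. Take the least $l\ge1$ for which $n\tau^{2s+1}r^{D-1}\le1$. Since $nr^{2s+D}\ge c$, we have $\tau\asymp(k^{D-1}/n)^{1/(2s+1)}$. For a smooth $\varphi\neq0$ supported in $(0,1)$, let
$$f_{ij}(x)=c\,\tau^s\varphi\left(\frac{|x-x_i|-r/2}{\tau}-j\right),\quad 0\le j<l,\qquad m_\theta=\sum_{i,j}\theta_{ij}f_{ij}.$$

For small $c$ the derivative bounds hold. Moreover, within each ball $m_\theta$ is an $(L/2)$-Lipschitz function of $p$ that vanishes at $p_0$. A path either stays in one ball or reaches the level $p_0$. In both cases $|m_\theta(x)-m_\theta(y)|\le L\operatorname{osc}_\gamma p$, and (1) follows because $\operatorname{osc}_\gamma p\le1$.

Each $f_{ij}$ has squared norm of order $\tau^{2s+1}r^{D-1}\le1/n$, and the law of the covariates does not depend on $\theta$. Assouad's lemma gives the bound $c\,k^Dl\,\tau^{2s+1}r^{D-1}\asymp\tau^{2s}$, which is (3). $\square$

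The two terms in (3) meet at $K=n^{D/(2s+D)}$. So the contours improve the rate exactly when the density has fewer extrema, in order, than the usual kernel estimator has degrees of freedom.

## 5 Unknown Densities

If $p$ could be estimated uniformly within $\varepsilon$, then by (1) the regression function would vary by at most $L(2\varepsilon)^\beta$ on each estimated contour. No such estimate is available. For every continuous $f$ with $|f|\le1$, the density
$$1+a\{2x_1-1+\tfrac14\sin(2\pi x_1)f(x_2)\}$$
increases in $x_1$ between two constant faces, and so has two extrema. This family is not totally bounded in $L_2$, and by Fano's inequality it has no uniformly consistent estimator.

What we can estimate are the probabilities of simple sets. We first give a lower bound, and then show that these probabilities suffice to attain it up to logarithms when $K$ is fixed.

### 5.1 A Lower Bound

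**Theorem 2.** *For every $K\ge2$,*
$$R_{n,N}\ge c\min\big\{N^{-2s\beta/(2s+\beta D)},\ n^{-2s/(2s+D)}\big\}.$$

*Proof.* Let $1/h$ be a large integer, and put
$$F(x)=4x_1+\sin(\pi x_1)\sin(2\pi x_2/h).$$
This function increases strictly in $x_1$ from $0$ to $4$. It has two extrema and integral $2$.

Let $\Psi$ rotate the first two coordinates of $v\in\mathbb R^D$ through an angle that depends smoothly on $|v|$. Take the angle to be $\pi$ for $|v|\le1/8$ and $0$ for $|v|\ge1/4$. Then $\Psi$ is a volume preserving diffeomorphism.

Consider the grid cubes of side $h$ whose centers $y_j$ have first coordinate in $[1/4,3/4]$. Let $\Phi_\theta$ act as $y_j+hv\mapsto y_j+h\Psi(v)$ on the cubes with $\theta_j=1$, and as the identity elsewhere. Then $F_\theta=F\circ\Phi_\theta$ also has two extrema and integral $2$. Its derivatives of order $i\le s$ are $O(h^{-i})$. Set
$$m_\theta=c\,h^sF_\theta,\qquad p_\theta=1+\tfrac a2h^{s/\beta}(F_\theta-2).$$
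We have $|m_\theta(x)-m_\theta(y)|\le4c(2/a)^\beta|p_\theta(x)-p_\theta(y)|^\beta$. So these pairs lie in $\mathcal P_2$ for small $c$.

On the ball $|v|\le1/8$, the rotation reverses the sign of $\sin(2\pi x_2/h)$ and moves $x_1$ by $O(h)$. Changing one $\theta_j$ therefore changes $F_\theta$ by a function with squared norm of order $h^D$. The corresponding divergence is at most $C(Nh^{2s/\beta}+nh^{2s})h^D$. This is bounded for
$$h\asymp\min\{N^{-\beta/(2s+\beta D)},\,n^{-1/(2s+D)}\},$$
and Assouad's lemma gives $R_{n,N}\ge ch^{2s}$. $\square$

In particular, $R_{n,n}\asymp n^{-2s/(2s+D)}$. Assumption C does not improve the supervised rate.

### 5.2 Comparing Two Candidates

Fix $0<h\le1/2$. A *cell* is any closed axis-parallel cube of side $h$ in $\Omega$. Let $\mathcal A_h$ consist of the sets cut out of a cell by at most five polynomial inequalities, strict or not, of degree at most $s+1$. For a signed measure or density $\mu$, define
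$$\|\mu\|_h=h^{-D}\sup_{A\in\mathcal A_h}|\mu(A)|.$$

The main step is the following deterministic result. Throughout, primes mark a second candidate and never denote derivatives.

**Theorem 3.** *Let $(m,p),(m',p')\in\mathcal P_K$, and let $S\subset\Omega$ be a continuum containing $E_p\cup E_{p'}$. Then*
$$\|m-m'\|_\infty\le2\sup_S|m-m'|+K^C\log^s(1/h)\,\big(h^s+\|p-p'\|_h^\beta\big). \tag{4}$$

To prepare for the proof, put
$$d=m'-m,\qquad\Delta=\|d\|_\infty,\qquad\omega=h\Delta^{1-1/s}+h^s+\|p-p'\|_h^\beta.$$
We may assume $\Delta>0$. The Landau–Kolmogorov inequality gives $\|\nabla d\|_\infty\le C\Delta^{1-1/s}$. (For $s\ge2$, apply Markov's inequality to the Taylor polynomial of $d$ on a cube of side $(\Delta/2B)^{1/s}$.) Hence
$$\|\nabla d\|_\infty\le C\omega/h,\qquad \operatorname{osc}_Qd\le C\omega\quad\text{for every cell }Q. \tag{5}$$

Let $M=4K+s+2$ and $\Lambda=C_1M^2$, where the large constant $C_1$ is chosen last. Call a cell *steep* if $\operatorname{osc}_Qm\ge\Lambda\omega$.

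On a cell that is not steep, a plain average of the density will suffice. That average may be far from $p(x)$, but it equals $p$ at some point of the cell, where $m$ is close to $m(x)$. On steep cells we compare weighted averages whose biases cancel exactly.

**Lemma 3.** *For every $\lambda$, the values of $d$ on all the steep cells that meet $\{p=\lambda\}$ can be covered by intervals of total length at most $K^C\omega\log(1/h)$.*

*Proof.* We assign a type to each such cell, and show that $d$ is nearly the same on cells of the same type.

*Step 1: the type of a cell.* Let $Q$ be steep and meet $\{p=\lambda\}$. Write $\operatorname{osc}_Qm\in[\delta,2\delta)$, where $\delta=2^i\Lambda\omega$ for an integer $i\ge0$. Since $h^s\le\delta\le2B$, there are at most $C\log(1/h)$ possible values of $\delta$. Put
$$\rho=\frac{\delta}{2M},\qquad\kappa=\frac{\rho}{4\sqrt D\,h}.$$
Let $P$ be the Taylor polynomial of $m$ of degree $s-1$ at the center of $Q$. By Taylor's theorem, (5) and Markov's inequality, on $Q$ we have
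$$|m-P|\le Ch^s,\qquad |\nabla m-\nabla P|+|\nabla m'-\nabla P|\le \frac{C\omega}h,\qquad |\nabla P|\le \frac{C\delta}h,\qquad|\nabla^2P|\le \frac{C\delta}{h^2}. \tag{6}$$
These constants do not depend on $C_1\ge1$. Since $h^s\le\omega\le\delta/(C_1M^2)$, we can make $\omega$ smaller than any fixed multiple of $\delta/M^2$.

Choose $x\in Q$ with $p(x)=\lambda$, and $x^*\in Q$ with $|m(x^*)-m(x)|\ge\delta/2$. By Lemma 1(c), the point $z=\pi_p(x)$ is one of at most $2K$ points of $T_p$. Extend the arc $[z,\pi_p(x^*)]$ to an arc from $z$ to a leaf. For $1\le j<M$, let $z_j$ be the first point of this arc at which $|m-m(z)|=j\rho$. It depends only on $z$, the leaf, $\delta$ and $j$.

The point $z_j$ lies on $[z,\pi_p(x^*)]$. So the straight segment from $x$ to $x^*$ contains a point $y_j$ with $\pi_p(y_j)=z_j$. The values $m(y_j)$ are at least $\rho$ from each other and from $m(x)$ and $m(x^*)$. By (5), the values $m'(y_j)$ are at least $2\rho/3$ apart.

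Let $u$ be a unit vector along the segment. Discard $j$ if any of the following holds:

1. $m(y_j)$ is at distance less than $\rho/3$ from the value of $m$ at a vertex of $T_p$;
2. $m'(y_j)$ is at distance less than $\rho/3$ from the value of $m'$ at a vertex of $T_{p'}$;
3. $|\partial_uP(y_j)|<\kappa$.

Each of the first two rules discards at most $2K$ indices. The part of the segment where $|\partial_uP|<\kappa$ consists of at most $s$ intervals. On each of them $m$ varies by at most $\rho/4+Ch^s<\rho$, so the third rule discards at most $s$ indices.

Since $M-1>4K+s$, some $j$ remains. Write $y=y_j$ and $t=m(y)$, and orient $u$ so that $\partial_uP(y)\ge\kappa$. The point $z_j$ is interior to an edge $e$ of $T_p$, and $\pi_{p'}(y)$ is interior to an edge $e'$ of $T_{p'}$. The *type* of $Q$ is $(\delta,z_j,e')$. It determines $t$ and $e$, and there are at most $K^C\log(1/h)$ types.

*Step 2: weights on the cell.* Let $r=c_1h/M$, and let $U$ be the part of $Q$ within distance $r$ of $y$. For small $c_1$, the bounds (6) show that both ends of the segment are at least $r$ from $y$. They also show that on $U$,
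$$\partial_uP\ge\kappa/2,\qquad\partial_um>0,\qquad\partial_um'>0,\qquad|m-t|<\rho/3,\qquad|m'-m'(y)|<\rho/3.$$
The images of the connected set $U$ in the two trees therefore contain no vertex. So $m=g_e\circ p$ and $m'=g'_{e'}\circ p'$ on $U$.

Let $\vartheta=c_2/M^2$, with $c_2$ small compared with $c_1$, and define
$$W=(1-\vartheta)y+\vartheta Q+\{\tau u:|\tau|<r/2\}.$$
This convex set contains $y$. It lies in $U$, since $y\pm ru\in Q$ and $\vartheta\sqrt D\,h\le r/2$.

The set $W$ is a union of open segments parallel to $u$. On each of them $g_e\circ p$ is injective. So $p$ maps the segment onto an open interval on which $g_e$ is injective. A continuous, locally injective function on an interval is strictly monotone. The same argument applies to the second pair, and we conclude that
$$p(W)\text{ and }p'(W)\text{ are open intervals on which }g_e\text{ and }g'_{e'}\text{, respectively, are strictly monotone.} \tag{7}$$

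The set $W$ contains a circular cylinder $Z$ with axis parallel to $u$, length $r$ and radius $\vartheta h/2$, centered at the center of $(1-\vartheta)y+\vartheta Q$. Let $V$ be the $(D-1)$-dimensional volume of its cross-section. Put $\eta=\kappa r/16$, which is a constant multiple of $\delta/M^2$.

On the middle cross-section, $|P-t|\le C\vartheta\delta+Ch^s\le\eta$. From there to either end, $P$ changes by at least $4\eta$. Thus $P$ increases through all of $[t-2\eta,t+2\eta]$ along every axial segment of $Z$. For $|\xi|\le\eta$, define
$$w^\xi=\frac{\partial_uP}{2\eta V}\;\mathbf 1_{Z\cap\{|P-t-\xi|\le\eta\}}.$$
A change of variables on each axial segment shows that $w^\xi$ is a probability density under which $P$ is uniform on $[t+\xi-\eta,\,t+\xi+\eta]$.

We have $w^\xi\le K^Ch^{-D}$, and the sets $\{w^\xi>v\}$, $v>0$, belong to $\mathcal A_h$. Integrating over $v$ gives
$$\left|\int w^\xi(p-p')\right|\le K^C\|p-p'\|_h. \tag{8}$$

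*Step 3: two cells of the same type.* Use subscripts 1 and 2 for the objects constructed in the two cells. The cells share $t,\eta,e$ and $e'$. The intervals $p(W_1)$ and $p(W_2)$ both contain $p(z_j)$. By (7), $g_e$ is strictly monotone on their union. Hence $p=\psi\circ m$ on $W_1\cup W_2$ for a single monotone function $\psi$.

Couple random points $U_1\sim w_1^0$ and $U_2\sim w_2^\xi$ so that $P_2(U_2)=P_1(U_1)+\xi$. By (6),
$$|m(U_2)-m(U_1)-\xi|\le\xi_0,\qquad\text{where }\xi_0=Ch^s\le\eta.$$
Thus $m(U_2)\ge m(U_1)$ when $\xi=\xi_0$, and $m(U_2)\le m(U_1)$ when $\xi=-\xi_0$. Now $\psi$ is monotone and $\int w_2^\xi p$ is continuous in $\xi$. So there is a $\xi$ with $|\xi|\le\xi_0$ for which $\mathbb E\,p(U_2)=\mathbb E\,p(U_1)$. For this $\xi$, (8) gives
$$\big|\mathbb E\{p'(U_2)-p'(U_1)\}\big|\le K^C\|p-p'\|_h. \tag{9}$$

Let $d_1,d_2$ be the values of $d$ at the centers of the two cells. By (5), $m'(U_2)-m'(U_1)$ is within $C\omega$ of $d_2-d_1$. Suppose that $\nu=|d_2-d_1|-C\omega>0$. Then $m'(U_2)-m'(U_1)$ has a fixed sign and absolute value at least $\nu$. Both points lie over the edge $e'$, so
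$$|p'(U_2)-p'(U_1)|\ge(\nu/L)^{1/\beta}.$$

This difference also has a fixed sign. That is immediate if the intervals $p'(W_1)$ and $p'(W_2)$ are disjoint. If they overlap, it follows because $g'_{e'}$ is strictly monotone on their union, by (7). Now (9) gives $\nu\le K^C\|p-p'\|_h^\beta\le K^C\omega$.

Together with (5), this shows that the values of $d$ on all cells of one type lie in an interval of length $K^C\omega$. Summing over the types proves the lemma. $\square$

*Proof of Theorem 3.* We construct a continuous function $q$ on whose contours both $m$ and $m'$ are almost constant. The cell $Q_x=(1-h)x+[0,h]^D$ contains $x$ and moves continuously with $x$. Let $\bar p(x)$ be the average of $p$ over $Q_x$, and set
$$\chi(x)=\min\left\{1,\left(\frac{\operatorname{osc}_{Q_x}m}{\Lambda\omega}-1\right)_+\right\},\qquad q=\chi p+(1-\chi)\bar p.$$
Then $q$ is continuous. Also $q(x)\in p(Q_x)$, because $p(Q_x)$ is an interval.

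Suppose that $q(x)=\lambda$, and consider first $m(x)$. If $\chi(x)=1$, then $p(x)=\lambda$. Otherwise $\operatorname{osc}_{Q_x}m<2\Lambda\omega$, and $p=\lambda$ somewhere in $Q_x$. In both cases $m(x)$ is within $2\Lambda\omega$ of one of the at most $2K$ numbers $g_e(\lambda)$.

Next consider $d(x)$. If $Q_x$ is steep, Lemma 3 applies. If not, then $\bar p(x)=\lambda$. So the average of $p'$ over $Q_x$ is within $\|p-p'\|_h$ of $\lambda$, and $p'$ attains this average at a point of $Q_x$. Since $\operatorname{osc}_{Q_x}m'\le(\Lambda+C)\omega$, the value $m'(x)$ is within $K^C\omega$ of some $g'_{e'}(\lambda)$. Thus $d(x)$ is within $K^C\omega$ of one of at most $4K^2$ numbers $g'_{e'}(\lambda)-g_e(\lambda)$.

The images of a contour $\Gamma$ of $q$ under $m$ and $d$ are intervals. The covers just obtained bound their lengths, and so
$$\operatorname{osc}_\Gamma m+\operatorname{osc}_\Gamma m'\le H\omega,\qquad H=K^C\log(1/h). \tag{10}$$

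Now fix $x\in\Omega$. In $T_q$, follow an arc from $\pi_q(x)$ until it first reaches the continuum $\pi_q(S)$. Let $\Gamma$ be the contour of $q$ represented by that first point, and take $y\in\Gamma\cap S$. By uniqueness of arcs, every connected set that contains $x$ and meets $S$ must meet $\Gamma$.

By Lemma 1(b), this applies to the contour of $p$ through $x$ and to the contour of $p'$ through $x$. Hence $m(x)\in m(\Gamma)$ and $m'(x)\in m'(\Gamma)$. By (10), $|d(x)|\le|d(y)|+H\omega$. Therefore
$$\Delta\le\sup_S|d|+H\big(h\Delta^{1-1/s}+h^s+\|p-p'\|_h^\beta\big).$$
Finally, $Hh\Delta^{1-1/s}\le\Delta/2+(2Hh)^s$, which gives (4). $\square$

### 5.3 The Estimator

Reserve $\lfloor n/2\rfloor$ labeled observations, and let $\widehat P$ be the empirical measure of all the other covariates. Take
$$h=(\log N/N)^{\beta/(2s+\beta D)},\qquad k=\big\lceil(n/K^{1-1/D})^{1/(2s+1)}\big\rceil.$$

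The VC dimension of $\mathcal A_h$ is bounded in terms of $D$ and $s$. We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1), as Chaudhuri and Dasgupta (2010) do for cluster trees. It states that, with probability at least $1-1/N$,
$$|\widehat P(A)-\mathbb P(X\in A)|\le C\sqrt{\frac{\mathbb P(X\in A)\log N}N}+\frac{C\log N}N\qquad\text{for all }A\in\mathcal A_h.$$
Since $\mathbb P(X\in A)\le Bh^D$, on this event
$$\|\widehat P-p\|_h\le C_2h^{s/\beta}. \tag{11}$$

The estimator has three steps.

1. From a fixed sequence that is uniformly dense in the continuous functions on $\Omega$, take the first $\widehat p$ with $\|\widehat P-\widehat p\|_h\le2C_2h^{s/\beta}$. Call $(m',p')\in\mathcal P_K$ *plausible* if $\|p'-\widehat p\|_h\le3C_2h^{s/\beta}$.
2. Select one plausible pair from each group of Lemma 2 that contains one. Let $\mathcal N$ be the set of their regression functions.
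3. Let $\widehat m$ be the least squares estimator over $\mathcal N$ on the reserved observations.

If there is no such $\widehat p$, or no plausible pair, set $\widehat m=0$.

**Theorem 4.** *For all $K\ge2$ and $2\le n\le N$,*
$$R_{n,N}\le C\min\left\{\left(\frac{K^{1-1/D}}n\right)^{2s/(2s+1)}+\frac{K^C(\log N)^{2s+1}}{N^{2s\beta/(2s+\beta D)}},\ \ n^{-2s/(2s+D)}\right\}. \tag{12}$$
*With the factor $K^C(\log N)^{2s+1}$ deleted and the leading $C$ replaced by $c$, the right side is a lower bound.*

*Proof.* The lower bound combines Theorems 1 and 2. The bound $Cn^{-2s/(2s+D)}$ was obtained in the proof of Theorem 1 without using $p$. It implies (12) when $h>1/2$, since $N$ is then bounded, and also when $K>n^{D/(2s+D)}$.

In the remaining cases we use $\widehat m$. On the event (11), $\widehat p$ exists and the true pair is plausible. Let $(m',p')$ be the pair selected from its group. Then $\|p-p'\|_h\le6C_2h^{s/\beta}$, so Lemma 2 and Theorem 3 give
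$$\|m-m'\|_\infty\le Ck^{-s}+K^Ch^s\log^s(1/h).$$
The set $\mathcal N$ is independent of the reserved observations, and $\log|\mathcal N|\le CK^{1-1/D}k$. Apply (2) conditionally on the other covariates. Off the event (11), bound the loss by $4B^2$. We obtain
$$\mathbb E\int(\widehat m-m)^2\le C\left(k^{-2s}+\frac{K^{1-1/D}k}n\right)+K^Ch^{2s}\log^{2s}(1/h)+\frac CN.$$
Substituting $k$ and $h$ proves (12). $\square$

For $s=2$, $\beta=1$ and fixed $K$, this is the rate $n^{-4/5}+N^{-4/(4+D)}$ of the introduction. The result is informative even when $p$ is $\alpha$-Hölder with $\alpha\le1$, as in Lafferty and Wasserman (2007). Plugging in a density estimate then gives an unlabeled term of order $(\log N/N)^{2\alpha/(2\alpha+D)}$, which is polynomially larger than the one in (12).

The estimator also tolerates errors in C, because the labels enter only through (2). Suppose the true regression function is any $m^*$ bounded by $B$, and $(m,p)\in\mathcal P_K$. Then the upper bound holds with the additional term $C\int(m^*-m)^2$.

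## 6 Conclusion

When the regression function follows the contours of the density, the labels need only solve a one-dimensional problem along a tour of the extrema. The $D$-dimensional part of the problem falls to the unlabeled data. Under a Lipschitz link they solve it almost as quickly as labeled data would, although the density itself cannot be estimated.

Our bounds match up to constants when the density is known, and up to a logarithmic factor in the unlabeled term when $K$ is fixed. We have not determined whether that logarithm is necessary, or how the unlabeled term grows with $K$. The estimator of Section 5.3 searches an exponentially large set, and we do not know whether a polynomial time method attains the same rate.
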